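# Common-sense inference processes for belief functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraints on degrees of belief usually have many models. For probabilities, Paris and Vencovská showed that a few common-sense principles force the choice of the maximum entropy model. Since a belief function is a probability on the formulas of the minimal epistemic logic MEL, these principles can also be stated for belief functions. We study four of them (renaming, obstinacy, relativisation and irrelevance), for finite propositional languages and finitely many linear constraints with integer coefficients and real thresholds. No selection rule obeying them is continuous, and none amounts to maximizing a real-valued measure of uncertainty. Exactly one obeys them together with a product rule for two propositions with no common variable: it maximizes nonspecificity, and then the entropy of the masses. Exactly one obeys them and extends both maximum entropy and possibilistic logic on consistent bases. Under a full independence principle, the first characterization extends to languages mixing objective and epistemic formulas.

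## 1. Introduction

Two traditions deal with incomplete knowledge about degrees of belief by selecting one model of that knowledge. In probability theory one selects the model of maximum entropy. Shore and Johnson (1980), Paris and Vencovská (1990) and Csiszár (1991) showed that this choice follows from consistency requirements on the selection. In possibility theory one selects the least specific model, on which the semantics of possibilistic logic rests (Dubois, Lang and Prade, 1994). Maung (1995) gave axiomatic justifications of this second choice.

Belief functions (Shafer, 1976) generalize both theories, and the same selection problem arose early for them. Dubois and Prade (1987) proposed a principle of minimum specificity. As Moral and de Campos (1993) point out, a minimally specific model need not be unique, and a least committed model need not exist. Cattaneo (2003) used nonspecificity to choose among combinations of dependent sources. Axiomatic work has concentrated on numerical measures of uncertainty. Ramer (1987) characterized the nonspecificity measure of Dubois and Prade (1985), while Harmanec (1995) and Jiroušek and Shenoy (2018), among many others, formulated requirements for a measure of total uncertainty. These works take the existence of a real-valued measure as their starting point. To our knowledge, no counterpart of the Paris–Vencovská theorem has been obtained for belief functions.

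The logic FB(MEL, RPL) of Dubois, Godo and Prade (2023) provides a setting for one. It treats a belief function as a probability on MEL formulas, so principles written for probabilities can be read in it directly. It also contains weighted bases in the style of possibilistic logic, but attaches no distinguished model to them.

Two difficulties remain. First, the probabilistic theorem does not carry over, because a renaming can permute interpretations but cannot permute MEL models arbitrarily. In fact, maximizing the entropy of the masses is unacceptable: with no information at all, it gives a variable the belief $1/3$ in a language with one variable, and $1/5$ in a language with two. Second, the principles say nothing about commitment or imprecision, so any preference for large focal sets has to be derived.

Call a selection rule a *common-sense process* if it satisfies Renaming, Obstinacy, Relativisation and Irrelevance on the linear bases of Definition 2.1. We prove the following.

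- No common-sense process is continuous, and none is obtained by maximizing a real-valued measure (Theorem 4.8).
- Exactly one common-sense process satisfies the product rule for two propositions with no common variable. It maximizes nonspecificity and breaks ties by entropy (Theorem 5.2).
- Exactly one common-sense process extends both maximum entropy and possibilistic logic on consistent bases. It favours large focal sets lexicographically and breaks ties by entropy (Theorem 6.3).

One step of the proofs constrains the average of many copies of a problem. This idea goes back to Tikochinsky, Tishby and Levine (1984) in the probabilistic case.

The paper is organized as follows. Section 2 recalls the logical setting. Section 3 states the principles and defines the two processes. Section 4 draws the consequences of the four principles. Sections 5 and 6 prove the characterizations. Section 7 adds objective formulas and, under a full independence principle, addresses a question of Dubois, Godo and Prade about pairs formed by a probability and a belief function. Section 8 concludes.

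## 2. Background: belief functions as probabilities on MEL

The letters $V,W$ denote finite non-empty sets of propositional variables, taken from an infinite supply, and $\Omega_V$ is the set of interpretations of $V$. MEL formulas (Banerjee and Dubois, 2014) are Boolean combinations of formulas $\Box\varphi$ with $\varphi$ propositional. Their models are the non-empty sets $E\subseteq\Omega_V$, and $E\models\Box\varphi$ means $E\subseteq Mod(\varphi)$. Every family of such sets is defined by a MEL formula.

A *mass function* is a probability distribution on MEL models, and $\mathcal M_V$ is the set of mass functions over $V$. Under $m$, the formula $P\Phi$ has value $\sum_{E\models\Phi}m(E)$. In particular, $B\varphi:=P\Box\varphi$ has value $Bel(\varphi)$. A set of positive mass is *focal*. A mass function is

- *vacuous* if its only focal set is $\Omega_V$;
- *simple* if it has at most one other focal set;
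- *Bayesian* if its focal sets are singletons;
- *consonant* if its focal sets are nested.

**Definition 2.1.** A *constraint* is an expression $\sum_i a_iP\Phi_i\ge r$ with integer coefficients $a_i$ and a real threshold $r$. A *base* over $V$ is a non-empty subset of $\mathcal M_V$ defined by finitely many constraints.

When $r$ is rational, a constraint is expressed by a formula of FB(MEL, RPL), by the theorem of McNaughton (1951). We allow real thresholds, as Paris and Vencovská do, so that a base can fix any given masses. Thus $\{m\}$ is a base. So is $\mathcal M_V$, which represents the absence of information.

For disjoint $V$ and $W$ we have $\Omega_{V\cup W}=\Omega_V\times\Omega_W$. A subset of this product satisfies a MEL formula over $V$ exactly when its projection does. Projecting focal sets defines the *marginals* of a mass function. If $K$ and $L$ are bases over $V$ and $W$, the union of their constraints defines the base $K*L$ of all mass functions with marginals in $K$ and $L$. We write $K^{*n}$ for $K*\dots*K$ on $n$ disjoint copies of $V$. The product $m\otimes\mu$ gives mass $m(E)\mu(F)$ to $E\times F$. It is Dempster's combination of evidence bearing on separate variables.

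Finally, a *consistent weighted base* has the form $\{B\varphi_i\ge r_i: i\le k\}$, where the $\varphi_i$ are jointly consistent and $r_i\in[0,1]$. Possibilistic logic associates with it the distribution
$$\pi(w)=\min\{1-r_i: w\not\models\varphi_i\},\qquad \min\emptyset=1 .$$
Its *possibilistic model* $m_\pi$ is the distribution of the set $\{w:\pi(w)>u\}$ for $u$ uniform in $[0,1)$. It belongs to the base, and it is the only consonant mass function whose contour function $pl(w)=\sum_{E\ni w}m(E)$ equals $\pi$.

## 3. Inference processes

### 3.1. The principles

**Definition 3.1.** An *inference process* $N$ selects a member $N(K)$ of every base $K$, over every $V$. It is a *common-sense process* if it satisfies the following principles.

- **Renaming.** If $f:\Omega_V\to\Omega_{V'}$ is a bijection, then $N(fK)=fN(K)$.
- **Obstinacy.** If $K'\subseteq K$ and $N(K)\in K'$, then $N(K')=N(K)$.
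- **Relativisation.** Let $K$ be defined by $P\Phi=t$ and by constraints whose MEL formulas all entail $\Phi$. Let the base $K'$ be obtained by adding constraints whose MEL formulas all entail $\neg\Phi$. Then $N(K')(E)=N(K)(E)$ whenever $E\models\Phi$.
- **Irrelevance.** The marginals of $N(K*L)$ are $N(K)$ and $N(L)$.

These are principles of Paris and Vencovská (see also Paris, 1994), read over MEL. Their equivalence principle is built in, since a base is a set of models, and language invariance is the case $L=\mathcal M_W$ of Irrelevance. Their continuity and open-mindedness principles are not assumed.

We shall consider three further requirements.

- **(Prod)** If $\varphi$ and $\psi$ are formulas over disjoint sets of variables, then $N(\{B\varphi=a\}*\{B\psi=b\})$ gives $\varphi\wedge\psi$ the belief $ab$.
- **(ME)** If all members of $K$ are Bayesian, then $N(K)$ is the one of maximum entropy.
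- **(Poss)** From a consistent weighted base, $N$ selects the possibilistic model.

### 3.2. Two processes

The *nonspecificity* and the *entropy* of a mass function are
$$U(m)=\sum_E m(E)\log|E|,\qquad H(m)=-\sum_E m(E)\log m(E).$$
Its *profile* is the vector $(\sigma_{|\Omega_V|},\dots,\sigma_2,\sigma_1)$, where $\sigma_s=\sum_{|E|=s}m(E)$. Profiles are compared lexicographically.

**Definition 3.2.** $N_{\rm prod}(K)$ maximizes $H$ among the members of $K$ that maximize $U$. $N_{\rm lex}(K)$ maximizes $H$ among the members of $K$ of greatest profile.

Both are well defined: the first stage leaves a non-empty compact convex set, and $H$ is strictly concave.

**Proposition 3.3.** *Both are common-sense processes. Moreover, $N_{\rm prod}(K*L)=N_{\rm prod}(K)\otimes N_{\rm prod}(L)$, so $N_{\rm prod}$ satisfies (Prod), and $N_{\rm lex}$ satisfies (ME) and (Poss).*

*Proof.* Renaming, Obstinacy and (ME) are immediate. In Relativisation, each base is the Cartesian product of a condition on the models of $\Phi$ and a condition on the other sets. Every criterion is a sum of two corresponding terms, so the two parts are optimized separately.

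Let $M$ have marginals $m_1,m_2$. A set is contained in the product of its projections. Hence $U(M)\le U(m_1)+U(m_2)$, with equality exactly when all focal sets are products. In that case $H(M)\le H(m_1)+H(m_2)$, with equality exactly when $M=m_1\otimes m_2$. This gives the product formula, and with it Irrelevance and (Prod) for $N_{\rm prod}$.

For $N_{\rm lex}$, let $q_m$ be the non-increasing right-continuous function on $[0,1)$ that takes the value $s$ on an interval of length $\sigma_s$. Profiles compare as these functions do at their first difference. Let $M$ have the greatest profile among the mass functions with marginals $m_1,m_2$. Its focal sets are products.

It cannot have focal sets $E\times F'$ and $E'\times F$ with $|E|>|E'|$ and $|F|>|F'|$, since shifting mass from them to $E\times F$ and $E'\times F'$ would increase the profile. So the pair of sizes $(X,Y)=(|E|,|F|)$ is distributed as $(q_{m_1}(u),q_{m_2}(u))$ for uniform $u$. Conversely, product focal sets and this distribution of sizes give $q_M=q_{m_1}q_{m_2}$, which increases strictly, in the order just described, with either factor.

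The members of $K*L$ of greatest profile are therefore those that have these two properties and whose marginals have greatest profile in $K$ and $L$. Among them the distribution of $(X,Y)$ is fixed, and
$$H(M)\le H(X,Y)+H(E\mid X)+H(F\mid Y)=H(m_1)+H(m_2)+\text{constant}.$$
Equality is attained by drawing $E$ and $F$ independently from $m_1(\cdot\mid X)$ and $m_2(\cdot\mid Y)$. Irrelevance follows.

Lastly, every member $m$ of a consistent weighted base has $pl\le\pi$. Hence, for all non-empty $E$,
$$\sum_{F\supseteq E}m(F)\le\min_{w\in E}\pi(w)=\sum_{F\supseteq E}m_\pi(F).$$
If $m\ne m_\pi$, let $s$ be the largest size of a set on which they differ. Then $m(E)\le m_\pi(E)$ whenever $|E|=s$, strictly for some $E$. So $m_\pi$ has a greater profile than $m$, which proves (Poss). ∎

## 4. Consequences of the four principles

In Sections 4 to 6, $N$ is a common-sense process.

### 4.1. Local problems

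**Definition 4.1.** A *local problem* $(\mathbf E,Q)$ consists of a list $\mathbf E=(E_1,\dots,E_k)$ of distinct non-empty subsets of some $\Omega_V$, and a polytope $Q\subseteq\mathbb R_{\ge0}^k$ on which the sum of the coordinates is constant. We require that $Q$ be defined by inequalities with integer coefficients and real thresholds, and that $\{m: m|_{\mathbf E}\in Q\}$ be non-empty. The *solution* is the restriction to $\mathbf E$ of the mass function selected from this base. In a *pair problem*, $k=2$ and only the sum is prescribed.

**Lemma 4.2.** *Let $m=N(K)$. Consider local problems whose lists have no common member and whose polytopes contain the corresponding restrictions of $m$. Let $m'$ be obtained by replacing these restrictions by the solutions. If $m'\in K$, then $m'=m$.*

*Proof.* Let $K'$ be the base of mass functions whose restrictions lie in the given polytopes and which agree with $m$ elsewhere. Relativisation, applied to each list, gives $N(K')=m'$. Both $m$ and $m'$ lie in $K\cap K'$. By Obstinacy, $m=N(K\cap K')=m'$. ∎

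The next lemma derives the preference for large sets.

**Lemma 4.3.**

(i) *If $|A|=|B|$, the solution of a pair problem on $(A,B)$ divides the mass equally.*

(ii) *$N(\mathcal M_W)$ is vacuous.*

(iii) *If $|A|>|B|$, the solution of a pair problem on $(A,B)$ gives no mass to $B$.*

*Proof.* (i) Apply Renaming to a permutation that exchanges $A\setminus B$ with $B\setminus A$ and fixes the other points.

(ii) Let $z=|\Omega_W|$. Let $K$ consist of the vacuous mass function over new variables $V$, and put $M=N(K*\mathcal M_W)$. Every focal set of $M$ has a non-empty fibre above each $v\in\Omega_V$. By Renaming, $M$ is invariant under all maps $(v,w)\mapsto(v,f_v(w))$, where the $f_v$ are permutations of $\Omega_W$.

Choose the $f_v$ independently and uniformly. A given $w$ is then missing from each fibre with probability at most $1-1/z$, independently across fibres. So the $M$-probability that $w$ is missing from the second projection is at most $(1-1/z)^{|\Omega_V|}$. By Irrelevance, this is the probability that $w$ is missing under $N(\mathcal M_W)$. As $V$ can be arbitrarily large, it is zero.

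(iii) Let $K$ be the base of the pair problem, and suppose that $B$ is focal for $N(K)$. Take $W$ with $z=|\Omega_W|\ge|A|$, and put $M=N(K*\mathcal M_W)$. By Irrelevance and (ii), every focal set of $M$ projects onto $\Omega_W$, and some focal set $G$ has first projection $B$. Thus
$$|A|\le z\le|G|\le|B|z\le|A|(z-1).$$
Fix $w\in\Omega_W$. These inequalities provide a set $G'\subseteq A\times(\Omega_W\setminus\{w\})$ with first projection $A$ and $|G'|=|G|$. Redistributing mass between $G$ and $G'$ does not leave the base. By (i) and Lemma 4.2, $M(G')=M(G)>0$. But $G'$ does not project onto $\Omega_W$. ∎

**Lemma 4.4.** *Let $A$ be focal for $m=N(K)$, and suppose that moving all its mass to a set $B\ne A$ gives a member of $K$. Then $|B|\le|A|$, and if $|B|=|A|$ then $m(B)\ge m(A)$. In particular, every focal set of $N(K_1*\dots*K_n)$ is the product of its $n$ projections.*

*Proof.* By convexity, moving part of the mass also gives a member of $K$. If the conclusion failed, Lemma 4.3 would show that the solution of the pair problem on $(A,B)$ is reached by moving a positive amount. This contradicts Lemma 4.2. For the last assertion, note that moving mass from a set to the product of its projections changes no marginal. ∎

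We can now show that the solution of a local problem depends on its sets only through their relative sizes.

**Lemma 4.5.** *Let $(\mathbf E,Q)$ and $(\mathbf F,\lambda Q)$ be local problems, possibly over different variables, where $\lambda>0$ is rational and $|F_i|/|E_i|$ does not depend on $i$. If the first has solution $x$, the second has solution $\lambda x$.*

*Proof.* Let $K$ be the base of the first problem. Over new variables, choose pairwise disjoint sets $T_1,\dots,T_r$ of a common size $s$, with $r\ge k$. Let $L$ say that all the mass lies on these sets. By Lemma 4.4, Irrelevance and Renaming, $N(K*L)$ gives mass $x_i/r$ to each $E_i\times T_j$.

Consider the list $(E_i\times T_i)_{i\le k}$. Replacing its masses by $y/r$, for any $y\in Q$, does not leave $K*L$, because $x+(y-x)/r\in Q$. By Lemma 4.2, the local problem on this list with polytope $Q/r$ has solution $x/r$.

Do the same for the second problem, whose solution we call $x'$, with parameters $r',s'$. We can arrange that $r'=\lambda r$, that $s|E_i|=s'|F_i|$, and that the total numbers of variables agree. The two new problems have the same polytope, and their lists consist of pairwise disjoint sets of matching sizes. A bijection of interpretations maps one to the other, so $x/r=x'/r'$. ∎

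### 4.2. Repeating a base

Let $m\in K$. A *direction* at $m$ is a non-zero integer vector $d$ such that $m+\varepsilon d\in K$ for all small $\varepsilon>0$. Writing $\delta_E$ for the unit vector at $E$, and listing the negative and positive coordinates with multiplicity, we have
$$d=\sum_{j=1}^k(\delta_{B_j}-\delta_{A_j}),\tag{1}$$
where every $A_j$ is focal. A cone defined by finitely many homogeneous integer inequalities is generated by integer vectors (Schrijver, 1986). Applying this to the constraints that are tight at $m$ gives:

**(D)** For every $m'\in K$, the vector $m'-m$ is a non-negative combination of directions at $m$.

**Lemma 4.6.** *Let $m=N(K)$ and $M_n=N(K^{*n})$.*

(i) *If $C$ is focal for $m$, then $C^n$ is focal for $M_n$.*

(ii) *Let $d$ be a direction at $m$, written as in (1), and let $C$ be focal for $m$. Put*
$$A=A_1\times\dots\times A_k\times C^{n-k},\qquad B=B_1\times\dots\times B_k\times C^{n-k}.$$
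*If $n$ is large enough and $M_n(A)>0$, then $|B|\le|A|$, and $|B|=|A|$ implies $M_n(B)\ge M_n(A)$.*

*Proof.* (i) Under $M_r$, the expected number of projections equal to $C$ is $r\,m(C)$. For $r\ge n/m(C)$, there are therefore $n$ copies on which, with positive probability, all projections equal $C$. By Irrelevance and Renaming, the marginal on these copies is $M_n$, whose focal sets are products.

(ii) Let $\bar K$ consist of the mass functions over the $n$ copies whose average marginal lies in $K$. It is a base, and it contains $K^{*n}$ by convexity. By Renaming, the $n$ marginals of $N(\bar K)$ are equal. Hence $N(\bar K)\in K^{*n}$, and Obstinacy gives $N(\bar K)=M_n$.

Moving all the mass of $A$ to $B$ changes the average marginal from $m$ to $m+M_n(A)\,d/n$, which lies in $K$ for large $n$. Also $A\ne B$, since $d\ne0$. Apply Lemma 4.4 to $\bar K$. ∎

**Lemma 4.7.** *If $N(\{\mu\}*\{\mu\})=\mu\otimes\mu$, then $N(K*\{\mu\})=N(K)\otimes\mu$ for every base $K$.*

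*Proof.* Fix sets $E$ and $F$. Under $N(K*\{\mu\}^{*n})$, let $X$ indicate that the first projection is $E$, and let $Y_i$ indicate that the $i$-th further projection is $F$. By Irrelevance and Renaming, the $Y_i$ are pairwise independent, and each $(X,Y_i)$ is distributed as under $N(K*\{\mu\})$. The common covariance $c$ of these pairs satisfies
$$|c|=\Big|\mathrm{Cov}\Big(X,\frac1n\sum_iY_i\Big)\Big|\le n^{-1/2}$$
by the Cauchy–Schwarz inequality. So $c=0$. The two projections are thus independent, and the focal sets are products by Lemma 4.4. ∎

### 4.3. No measure of uncertainty yields a common-sense process

**Theorem 4.8.** *Let $N$ be a common-sense process. Already over a single variable:*

(i) *$N$ is not continuous for the Hausdorff distance between bases;*

(ii) *there is no real-valued function $F$ of mass functions such that $N(K)$ is the unique maximizer of $F$ on $K$ for every base $K$.*

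*Proof.* Write $m=(x,y,z)$ for the masses of the two singletons and of $\Omega_V$. For an integer $k\ge2$ and $0\le c<1$, let $K_{k,c}$ be defined by $kz+y\le kc$. We claim that
$$N(K_{k,c})=a_c:=(1-c,0,c).$$
If the selected point had $y>0$, then $(k-1,-k,1)$ would be a direction. If it had $y=0$ and $z<c$, then $(-1,0,1)$ would be one. In either case all the $A_j$ in (1) are the same focal singleton $C$. In Lemma 4.6 we then have $A=C^n$, which is focal, and $|B|=2>|A|$. This contradiction proves the claim.

By Renaming, the base $\{z=c\}$ yields $b_c:=(\frac{1-c}2,\frac{1-c}2,c)$. The bases $K_{k,1/k}$ converge to $\{z=0\}$, but $a_{1/k}$ does not converge to $b_0$. This proves (i).

For (ii) we follow the argument of Debreu (1954) on lexicographic orders. The base $\{z=c\}$ gives $F(a_c)<F(b_c)$. If $c<c'<1$, then $b_c\in K_{k,c'}$ for large $k$, so $F(b_c)<F(a_{c'})$. The intervals $(F(a_c),F(b_c))$ would be uncountably many disjoint non-empty open intervals. ∎

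Suppose that a measure of total uncertainty is invariant under renamings and has a unique maximizer on every base. Maximizing it automatically satisfies Renaming and Obstinacy. By the theorem, it must violate Relativisation or Irrelevance.

## 5. The product rule and minimum specificity

Requirement (Prod) concerns only two degrees of belief. We first show that it implies the following general principle, which corresponds to the system independence of Shore and Johnson.

- **(Ind)** Under $N(K*L)$ the two projections are independent, with distributions $N(K)$ and $N(L)$.

**Proposition 5.1.** *A common-sense process that satisfies (Prod) satisfies (Ind).*

*Proof.* Let $\mu$ be simple, with mass $a$ on a non-empty proper subset $G=Mod(\varphi)$. By Lemma 4.4, the only possible focal sets of $N(\{B\varphi=a\})$ are $G$ and the whole frame. So this mass function is $\mu$.

For two copies of this base, Irrelevance, Lemma 4.4 and (Prod) show that $\mu\otimes\mu$ is selected. By Obstinacy, $N(\{\mu\}*\{\mu\})=\mu\otimes\mu$. Thus Lemma 4.7 applies to every simple $\mu$.

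Call a *cell* a local problem on four sets $E\times F$, $E\times F'$, $E'\times F$, $E'\times F'$ whose polytope consists of the non-negative $2\times2$ tables with given row and column sums, of positive total. The polytope contains exactly one table $Z$ of rank one. We claim that $Z$ is the solution.

By Lemma 4.5 we may assume that the total is at most $1/2$. Then
$$Z=\begin{pmatrix}x\\x'\end{pmatrix}\begin{pmatrix}a^2&(1-a)^2\end{pmatrix}$$
for some $a\in[0,1]$ and some $x,x'\ge0$ with $x+x'\le1$. Choose $m$ with $m(E)=x$ and $m(E')=x'$. On new frames $\Omega,\Omega'$ of equal size, take simple mass functions $\mu,\mu'$ with masses $a$ and $1-a$ on proper subsets $G,G'$ of sizes $|F|,|F'|$. Two applications of Lemma 4.7 give
$$N(\{m\}*\{\mu\}*\{\mu'\})=m\otimes\mu\otimes\mu'.$$
On the rows $E,E'$ and the columns $G\times\Omega'$, $\Omega\times G'$, this mass function has table $Z$. Any table with the same row and column sums leaves the three marginals unchanged. By Lemma 4.2, $Z$ solves this cell. Its sizes are proportional to those of the original cell, so Lemma 4.5 proves the claim.

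Now $M=N(K*L)$ is carried by products, and changes within a cell preserve its marginals. By Lemma 4.2, all $2\times2$ minors of the matrix $M(E\times F)$ vanish. Hence $M$ is the product of its marginals. ∎

**Theorem 5.2.** *$N_{\rm prod}$ is the only common-sense process that satisfies (Prod).*

*Proof.* Existence is Proposition 3.3. Let $N$ be such a process and $m=N(K)$. By (Ind) and Lemma 4.4, $M_n=m\otimes\dots\otimes m$. So the set $A$ of Lemma 4.6(ii) is always focal. Cancelling the factors that come from $C$, we obtain for every direction $d$
$$\prod_j|B_j|\le\prod_j|A_j|,\qquad\text{that is,}\qquad U(d):=\sum_E d(E)\log|E|\le0 .$$
If $U(d)=0$, we also obtain $\prod_jm(B_j)\ge\prod_jm(A_j)>0$. In that case $d$ is supported by the focal sets of $m$, and
$$\sum_E d(E)\log m(E)\ge0.\tag{2}$$

Let $m'\in K$. By (D), $U(m')\le U(m)$. Suppose that equality holds. Then every direction with a positive coefficient in the decomposition of $m'-m$ has $U(d)=0$. So every focal set of $m'$ is focal for $m$, and Gibbs' inequality together with (2) gives
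$$H(m')\le-\sum_E m'(E)\log m(E)\le-\sum_E m(E)\log m(E)=H(m).$$
Thus $m=N_{\rm prod}(K)$. ∎

The logarithm in the nonspecificity measure was not assumed. It appears because cardinalities multiply when a base is repeated.

## 6. The common extension of maximum entropy and possibilistic logic

In this section $N$ also satisfies (ME) and (Poss). If $\mu$ is Bayesian, all members of $\{\mu\}*\{\mu\}$ are Bayesian, and (ME) selects $\mu\otimes\mu$. Lemma 4.7 then gives
$$N(K*\{\mu\})=N(K)\otimes\mu\qquad\text{for every Bayesian }\mu.\tag{3}$$
Requirement (Poss) is used only in the next lemma.

**Lemma 6.1.** *Consider a list $(S_1,\dots,S_k,D_1,\dots,D_k)$ with*
$$|D_1|>\dots>|D_k|,\qquad \sum_j|S_j|<|D_1|/2,\qquad |D_j|<|D_1|/2\ \ (j\ge2).$$
*Let $x$ be a vector of masses with $x(S_j)=\varepsilon>0$ for all $j$, and let $y$ be obtained by moving the mass of each $S_j$ to $D_j$. The local problem given by the segment $[x,y]$ has solution $y$.*

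*Proof.* By Lemma 4.5 we may replace the sets by others of the same sizes. We may thus assume that $\Omega\supsetneq D_1\supset\dots\supset D_k$, and that the $S_j$ are pairwise disjoint subsets of $D_1$ that meet no $D_i$ with $i\ge2$. Complete each point of the segment by putting the remaining mass on $\Omega$.

The completion of $y$ is consonant. Let $\pi$ be its contour function. The constraints $pl(w)\le\pi(w)$, for $w\notin D_k$, can be written $Bel(\Omega\setminus\{w\})\ge1-\pi(w)$. They form a consistent weighted base, from which (Poss) selects the completion of $y$. Since $\sum_j1_{S_j}\le1_{D_1}$, moving from $y$ towards $x$ increases no value $pl(w)$. So the whole segment lies in this base, and Lemma 4.2 applies. ∎

**Proposition 6.2.** *$N(K)$ has the greatest profile in $K$.*

*Proof.* Suppose that $m=N(K)$ does not. We shall enlarge the base so that the selected mass function can be changed by solving local problems, contrary to Lemma 4.2.

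*Step 1: an improving direction.* The profile is linear in $m$. By (D), some direction $d$ has a lexicographically positive profile. Let $s$ be the largest size at which this profile is non-zero. In (1), match every $A_j$ of size at least $s$ with a $B_j$ of the same size. At least one $B_j$ of size $s$ is left over. With $J=\{j:|A_j|<s\}$, we may therefore assume that
$$1\in J,\qquad |B_1|=s,\qquad |A_j|=|B_j|\ge|B_1|\quad(j\notin J).$$

Replace $K,m,A_j,B_j$ by $K^{*n},M_n,A_j^n,B_j^n$. The new vector (1) is still a direction: each $A_j^n$ is focal by Lemma 4.6(i), and each marginal moves along the old $d$. Taking $n$ large and keeping the same notation, we may assume in addition that
$$|B_1|>2k\,|A_j|\qquad(j\in J).\tag{4}$$
Let $V$ be the set of variables of this base.

*Step 2: adjusting the masses.* Over new variables, choose distinct interpretations $t_j$ for $j\le k$ and $t'_j$ for $j\notin J$. Define a Bayesian $\mu$ by
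$$m(A_j)\mu(t_j)=\varepsilon\qquad(j\in J),$$
$$m(A_1)\mu(t'_j)=\varepsilon,\qquad m(A_j)\mu(t_j)=m(B_j)\mu(t'_j)+2\varepsilon\qquad(j\notin J),$$
with the remaining mass on one more interpretation. The prescribed values are proportional to $\varepsilon$. Take $\varepsilon>0$ so small that their sum is at most 1 and $m+\varepsilon d\in K$.

Choose further variables $W$ with $z=|\Omega_W|\ge2(|\Omega_V|+k)$. Put $K^+=K*\{\mu\}*\mathcal M_W$ and $M=N(K^+)$. By (3), Irrelevance and Lemmas 4.3 and 4.4, $M$ gives mass $m(E)\mu(t)$ to the set
$$[E,t]:=E\times\{t\}\times\Omega_W .$$

*Step 3: the change.* Define the following sets.

- For $j\in J$, let $S_j=[A_j,t_j]$. For $j\notin J$, let $S_j=[A_1,t'_j]$.
- Let $D_1=[B_1,t_1]$.
- For $j\ge2$, let $D_j$ have size $|\Omega_V|+k-j$ and second projection $\{t_j\}$. Its first projection is $B_j$ if $j\in J$, and $A_1$ otherwise.

The sets $D_j$ with $j\ge2$ exist, because their sizes are at least $|\Omega_V|$ and less than $z/2$.

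Obtain $M'$ from $M$ by moving mass $\varepsilon$ from $S_j$ to $D_j$ for every $j$, and from $[A_j,t_j]$ to $[B_j,t'_j]$ for every $j\notin J$. All these sets are distinct. Indeed, the $D_j$ with $j\ge2$ have distinct sizes below $z$, and the other sets have size at least $z$ and differ in their projections. The first marginal changes by $\varepsilon d$ and the second does not change. So $M'\in K^+$.

Each $S_j$ has mass exactly $\varepsilon$ under $M$. By (4) and the choice of $z$, Lemma 6.1 applies, so the first group of moves solves a local problem. Each move of the second group equalizes the masses of two sets of equal size, so it solves a pair problem. Lemma 4.2 gives $M'=M$, a contradiction. ∎

**Theorem 6.3.** *$N_{\rm lex}$ is the only common-sense process that satisfies (ME) and (Poss).*

*Proof.* Existence is Proposition 3.3. For uniqueness, Proposition 6.2 and Obstinacy allow us to replace $K$ by the base of its members of greatest profile. Assume therefore that all members of $K$ have the same profile. List the non-empty subsets of $\Omega_V$ as $E_1,\dots,E_k$, regard $K$ as a polytope $Q\subseteq\mathbb R^k$, and let $x$ be its point of maximum entropy. We must show that $N(K)=x$.

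Let $K'$ be the base that imposes $Q$ on the masses of $k$ singletons $\{w_1\},\dots,\{w_k\}$. By (ME), $N(K')=x$. Put $r=|\Omega_V|$, and let $\nu$, over new variables, give mass $1/r$ to each of $r$ sets $T_1,\dots,T_r$ with $|T_s|=s$. By Irrelevance, Obstinacy and (3),
$$N(K'*\{\nu\})=N(\{x\}*\{\nu\})=x\otimes\nu .$$

The list $(\{w_i\}\times T_{|E_i|})_{i\le k}$ thus carries the masses $x/r$. Replace them by $y/r$ with $y\in Q$. The first marginal becomes $x+(y-x)/r\in Q$. The second is unchanged, because $x$ and $y$ have the same profile as members of $K$. By Lemma 4.2, the local problem on this list with polytope $Q/r$ has solution $x/r$. Its sets have sizes $|E_i|$, so Lemma 4.5 gives $N(K)=x$. ∎

*Remark.* Dubois, Godo and Prade (2023, Section 6) derive two graded forms of modus ponens, and each of our processes attains one of the two bounds exactly. Consider the base $\{Bp\ge r,\ B(p\to q)\ge s\}$ over $\{p,q\}$. By (Poss), $N_{\rm lex}$ gives $Bel(q)=\min(r,s)$.

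At a maximum of $U$, both constraints are tight, and the focal sets are among the model sets of $\top$, $p$, $p\to q$ and $p\wedge q$. Otherwise some mass could be moved to a larger set. If $x$ is the mass of the last set, then $U$ equals $x\log(4/6)$ plus a constant. So $N_{\rm prod}$ gives $Bel(q)=x=\max(0,r+s-1)$.

## 7. Adding objective formulas

The logic MEL$^+$ allows Boolean combinations of propositional and modal formulas (Banerjee et al., 2017). Its models, which we call *states*, are pairs $(w,E)$ formed by an actual world and a non-empty set of worlds. Adding axiom T gives MEL$^{++}$, whose states satisfy $w\in E$. Dubois, Godo and Prade (2023, Section 7) ask how a pair $(p,Bel)$ could evaluate $P\Phi$ for a mixed formula $\Phi$. Such a pair fixes only two marginals of a distribution on states. It is therefore a base, and an inference process supplies an evaluation.

In either logic, define bases, processes and the principles as before, with states in place of sets. Renamings and projections act on both components. Put
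$$|(w,E)|=|E|,\qquad (v,E)\times(w,F)=((v,w),E\times F).$$

**Theorem 7.1.** *For each of MEL$^+$ and MEL$^{++}$, exactly one inference process satisfies Renaming, Obstinacy, Relativisation and (Ind). It maximizes the expectation of $\log|E|$, and then the entropy of the distribution on states.*

*Proof.* Existence is proved as for $N_{\rm prod}$ in Proposition 3.3. For uniqueness, note that (Ind) contains Irrelevance. The proof of Theorem 5.2 from (Ind) uses only (D) and Lemmas 4.2, 4.3, 4.4 and 4.6(ii). Of these, only Lemma 4.3 needs changes.

For part (i), let $\alpha,\beta$ be distinct states of equal size. Let $K$ be the base of a pair problem on them, and $m=N(K)$. Take two new variables and number their interpretations $1,2,3,4$. Put
$$u=(1,\{2\}),\ u'=(3,\{4\})\ \text{ in MEL}^+,\qquad u=(1,\{1\}),\ u'=(3,\{3\})\ \text{ in MEL}^{++}.$$
Let $L$ say that all the mass lies on $u$ and $u'$. By Renaming, $N(L)$ is uniform on them. A state with second projection $u$ or $u'$ is the product of its projections. By (Ind), $N(K*L)$ therefore gives masses $m(\alpha)/2$ and $m(\beta)/2$ to $\alpha\times u$ and $\beta\times u'$.

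These two states involve disjoint sets of worlds and have equal size. The actual world lies outside the epistemic set in both, or inside it in both. A permutation of worlds thus exchanges them, and their pair problem is solved by equal division. Redistributing mass between them does not leave $K*L$, so Lemma 4.2 gives $m(\alpha)=m(\beta)$.

For part (ii), let $K$ say that the epistemic set is $\Omega_V$ with probability 1. The same proof shows that all focal states of the unconstrained base over $W$ have epistemic set $\Omega_W$.

For part (iii), let the larger state be $(v,A)$. Construct $G'$ as before and complete it with an actual world whose first coordinate is $v$, chosen inside $G'$ when $v\in A$. This state projects to $(v,A)$, and the same contradiction follows. ∎

Let $m$ be the mass function of $Bel$. On the base given by $(p,Bel)$, the first criterion is constant. In MEL$^+$ the selected distribution is therefore $p(w)m(E)$, so $P\Phi$ has value
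$$\sum_{(w,E)\models\Phi}p(w)\,m(E).$$
In MEL$^{++}$, when the two marginals are compatible, it is their maximum entropy coupling subject to $w\in E$.

If only $Bel$ is given in MEL$^{++}$, entropy is maximized by making $w$ uniform in each focal set. The selected probability of $w$ is then $\sum_{E\ni w}m(E)/|E|$. The principles thus also yield the pignistic transformation (Smets and Kennes, 1994).

## 8. Conclusions

Reading belief functions as probabilities on MEL makes the axiomatic approach to maximum entropy available in evidence theory. Four principles that do not mention commitment already force the vacuous representation of ignorance. Table 1 summarizes what happens when more is required.

| Added to the four principles | Inference process | Theorem |
|---|---|---|
| Continuity | none | 4.8 |
| Maximizing a real-valued measure | none | 4.8 |
| (Prod) | nonspecificity, then entropy | 5.2 |
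| (ME) and (Poss) | profile, then entropy | 6.3 |
| (Ind), over MEL$^+$ or MEL$^{++}$ | nonspecificity, then entropy on states | 7.1 |

*Table 1. Results for linear bases with integer coefficients and real thresholds.*

Some questions are left open. We have not classified all common-sense processes. General theories of FB(MEL, RPL) can have non-convex sets of models, and our proofs do not cover them. Finally, Relativisation was imposed for all MEL formulas. It would be useful to know which processes become possible when it is required only for cases described by propositional formulas.
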